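# Identifiability of Bounded Phase-Locked Clusters in an Unknown Time-Reversible Background

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the separation of synchronous sources when the sensors also record background activity of unknown strength and distribution. The signal is a finite sum of independent clusters of perfectly phase-locked sources. Each cluster has bounded nonnegative amplitudes, an independent uniform common phase, and lags that are distinct modulo π. The background is any random vector with a conjugation-invariant law, plus any Gaussian vector. We prove that the law of the measurements determines the number of clusters, their mixing matrices, and their lags, provided that the clusters are nondegenerate and no two have the same set of mixing directions. Nondegeneracy holds for every mixing matrix of full column rank when the amplitudes range over a box. If the box is bounded away from zero, it also holds with only three sensors, for clusters of any size and almost all mixing matrices and lags. The proof combines a refinement of the Titchmarsh–Lions theorem on supports with an indecomposability property of phase-locked signals. We also give a consistent estimator for full-rank clusters of known sizes, each at least three.**

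***Index Terms*—Convex geometry, deconvolution, identifiability, phase-locking, source separation, volume conduction.**

## I. Introduction

In blind source separation, a few sensors record linear combinations of unobserved signals, and the coefficients must be inferred from the recordings. Independent component analysis (ICA) makes this possible by assuming independent, non-Gaussian sources [1], [2]. Its identifiability theory extends to more sources than sensors [2], [3].

Sources that oscillate in synchrony are dependent, so that theory does not cover them. Almeida, Vigário, and Bioucas-Dias [4] studied this case under the name separation of synchronous sources (SSS). They gave identifiability results for one group of perfectly locked sources, observed without noise by at least as many sensors, and proposed phase locked matrix factorization (PLMF) to find it. An earlier algorithm handles several groups under square mixing [5]. In both works, noise is examined by simulation.

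The motivation for SSS comes from electroencephalography and magnetoencephalography. There, a synchronous group is never observed alone. The rest of the brain contributes far more sources than there are sensors, and their sum may be strong, spatially correlated, and non-Gaussian. One therefore needs to know whether synchronous sources remain identifiable inside such a background.

Nolte *et al.* [6] observed that noninteracting sources, however numerous, do not contribute to the imaginary part of the cross-spectrum. This led to pairwise interacting source analysis [7] and its bispectral version [8]. These methods assume that the sources interact in pairs, and return the plane spanned by each pair. Separating the two sources within a plane requires further spatial assumptions [9].

Noise of unknown law has also been studied in statistics. Gassiat, Le Corff, and Lehéricy [10] obtain identifiability when the noise splits into two known, independent blocks of coordinates. This fails when background sources reach all sensors. Delaigle and Hall [11] cancel symmetric scalar noise by using the phase of the characteristic function, and assume that the signal has no symmetric component. A related idea underlies the reconstruction of sequences from their Fourier phase [12].

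In this paper, we show that the information which survives the background determines the synchronous sources individually. The main result, Theorem 4, concerns independent, perfectly locked clusters with bounded nonnegative amplitudes and distinct lags. Under the nondegeneracy conditions of Section II-C, and if no two clusters have the same set of mixing directions, it identifies the number of clusters, their mixing matrices, and their lags. The amplitudes within a cluster may be dependent, and the background need not have any moments. Three sensors suffice for generic clusters of any size whose amplitudes range over a box bounded away from zero. To our knowledge, identifiability in such a background was not known even for one locked pair.

The proof is modeled on a classical way of studying the factors of a polynomial through its Newton polytope [13]. We replace the polynomial by a characteristic function, and the polytope by the convex hull of the support. This requires a new refinement theorem for such hulls (Theorem 1), and a proof that the hulls of phase-locked clusters cannot be decomposed (Theorem 2).

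Section II sets up the model. Section III contains the identifiability theorems, and Section IV the estimator. Sections V and VI discuss the assumptions and conclude. Proofs are given in the appendices.

## II. Background

### A. Reversible Signals

We write $\xi\cdot x=\sum_p\xi_px_p$, without conjugation. The characteristic function of a random vector $y\in\mathbb C^P$ is $\Phi_y(\xi)=\mathbb E\exp(\mathrm i\,\mathrm{Re}\,\xi\cdot y)$.

A random vector $n$ is *reversible* if $n$ and $\bar n$ have the same law, that is, if $\Phi_n(\bar\xi)=\Phi_n(\xi)$. The name reflects the fact that reversing time conjugates an analytic signal.

Any real mixture of independent circular sources is reversible, whatever their number and their laws. So is a real mixture of sources with arbitrarily dependent amplitudes, if their phases are uniform, mutually independent, and independent of the amplitudes. Independent sums and limits in law of reversible vectors are reversible.

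### B. Model

Following the factorization of [4], a *cluster* of $N\ge2$ sources contributes to the sensors the vector

$$x=fHa,\qquad H=MD_z,\qquad D_z=\mathrm{diag}(z).\tag{1}$$

Here:

- $M$ is a real $P\times N$ mixing matrix, with columns $m_j$.
- The lag factors satisfy $|z_j|=1$, and the numbers $z_j^2$ are distinct.
- The amplitude vector $a$ is random, bounded, and nonnegative.
- The common oscillation $f$ is uniform on the unit circle and independent of $a$.

The measurements are

$$y=x_1+\dots+x_L+n+n_G,\tag{2}$$

where all terms are independent. The $x_k$ are clusters, $n$ is reversible, and $n_G$ is Gaussian on $\mathbb C^P\cong\mathbb R^{2P}$, with any mean and any covariance. Only the law of $y$ is given.

Let $\mathcal A$ be the support of $a$, and let $B=\mathrm{conv}(\mathcal A\cup-\mathcal A)$. The *hull* of the cluster and its support function are

$$K=\mathrm{conv}\{e^{\mathrm i\theta}Ha:\ \theta\in\mathbb R,\ a\in\mathcal A\},\qquad h(\xi)=\max_{a\in\mathcal A}|\xi\cdot Ha|.\tag{3}$$

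The conjugate cluster $\bar x$ has hull $\bar K$ and support function $\bar h(\xi):=h(\bar\xi)$.

### C. Admissible Clusters

A cluster is *admissible* if it is of one of the following two types.

*Type I* ($N\le P$). The matrix $M$ has full column rank, and:

- (I.1) $\mathcal A$ spans $\mathbb R^N$, and the extreme points of $B$ do not all lie in the union of two complementary proper subspaces.
- (I.2) If $N=2$, then $B$ has a corner, that is, a boundary point with more than one supporting line.

Call a complex vector *flat* if it is a complex multiple of a real vector.

*Type II* ($N>P\ge3$). The set $\mathrm{conv}\,\mathcal A$ is a box $\prod_j[\alpha_j,\beta_j]$ with $0<\alpha_j<\beta_j$, whose vertices $c,c'$ satisfy:

- (II.1) If $c\ne c'$ and $Hc-e^{\mathrm i\theta}Hc'$ is flat, then $e^{\mathrm i\theta}=1$ and $c,c'$ differ in only one coordinate.
- (II.2) For all $j\ne k$, there is a real $\xi$ orthogonal to $m_j$ and $m_k$ such that $|\xi\cdot Hc|\ne|\xi\cdot Hc'|$ whenever $c,c'$ differ in a coordinate other than $j,k$.

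The conjugate of an admissible cluster is admissible. The following result shows that the conditions are mild.

*Proposition 1:* Suppose that $\mathrm{conv}\,\mathcal A=\prod_j[\alpha_j,\beta_j]$ with $0\le\alpha_j<\beta_j$.

1) Every $M$ of full column rank gives a cluster of type I.
2) If all $\alpha_j>0$ and $N>P\ge3$, then Lebesgue-almost every $(M,z)$ gives a cluster of type II.

*Proof:* See Appendix A. ■

The box hypothesis holds for independent, bounded, nonconstant amplitudes. It also holds for dependent amplitudes with any joint law whose support is a box.

### D. Indeterminacies

Two clusters are *equivalent* if they have the same number of sources and, after a permutation,

$$m_j'=\lambda_jm_j,\qquad z_j'=\pm e^{\mathrm i\gamma}z_j\quad\text{for all }j,$$

with nonzero real $\lambda_j$ and a common real $\gamma$. These are the permutation, scaling, and rotation indeterminacies of [4]. The signs may depend on $j$, since negating a source shifts its phase by $\pi$.

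## III. Identifiability

### A. Removing the Background

Near the origin no characteristic function vanishes, and $n$ cancels from $\Phi_y(\xi)/\Phi_y(\bar\xi)$. Suppose that the law of $y$ has a second representation (2), with clusters $x'_l$. Computing this ratio in both representations gives

$$\prod_k\Phi_{x_k}\prod_l\Phi_{\bar x'_l}=e^{q}\prod_k\Phi_{\bar x_k}\prod_l\Phi_{x'_l}\tag{4}$$

near the origin, where $q$ is a polynomial coming from the Gaussian terms.

Since the clusters are bounded, every factor extends to an entire function of the $2P$ real coordinates of $\xi$. Hence (4) holds on $\mathbb C^{2P}$, and the products on its two sides have the same zeros.

### B. Refinement of Supports

By the Titchmarsh–Lions theorem, convex hulls of supports add under convolution [14, Th. 4.3.3]. This alone cannot match the factors in (4), because Minkowski decompositions are not unique. A regular hexagon, for instance, is both a sum of two triangles and a sum of three segments. The next theorem shows that decompositions which come from convolutions of symmetric laws always have a common refinement.

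*Theorem 1 (Refinement):* Let $X_1,\dots,X_p$ and $X'_1,\dots,X'_{p'}$ be bounded random vectors in $\mathbb R^d$, each with the same law as its negative. Let $h_i$ and $h'_j$ be the support functions of their supports. Suppose that the entire extensions of $\prod_i\Phi_{X_i}$ and $\prod_j\Phi_{X'_j}$ have the same zeros in $\mathbb C^d$, with multiplicities. Then there are seminorms $g_{ij}$ on $\mathbb R^d$ such that

$$h_i=\sum_jg_{ij},\qquad h'_j=\sum_ig_{ij}.\tag{5}$$

*Proof:* See Appendix B. ■

### C. Indecomposability of Clusters

A *complex seminorm* is a seminorm with $g(e^{\mathrm i\theta}\xi)=g(\xi)$ for all $\theta$. We call $g$ a *summand* of $h$ if both $g$ and $h-g$ are complex seminorms. We call $h$ *prime* if all its summands are multiples of $h$.

*Theorem 2 (Primality):* Let $\mathcal A\subset\mathbb R^N$ be compact, let $H\in\mathbb C^{P\times N}$, and define $h$ by (3). Then $h$ is prime in each of the following cases:

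1) $H$ is injective, and $\mathcal A$ spans a space of dimension at least three.
2) $H$ is injective, $\mathcal A$ spans a plane, and $B$ has a corner.
3) $\mathrm{conv}\,\mathcal A$ is a polytope.

In particular, the support function of every admissible cluster is prime.

*Proof:* See Appendix C. ■

The corner condition cannot simply be dropped. If $B$ is the unit disk and $H=I$, then $2h(\xi)=|\xi_1+\mathrm i\xi_2|+|\xi_1-\mathrm i\xi_2|$.

### D. From Hulls to Sources

*Theorem 3:* Two admissible clusters with proportional support functions are equivalent. Moreover, the support function $h$ of an admissible cluster is never proportional to $\bar h$.

*Proof:* See Appendix D. ■

### E. Global Identifiability

The three theorems combine into the main result.

*Theorem 4 (Identifiability in an unknown background):* Consider two representations (2) of the same law, with $L$ and $L'$ clusters. Assume that, in each representation, all clusters are admissible and no two have the same set of mixing directions $\{\mathbb Rm_j\}$. Then $L=L'$ and, after reordering, $x_k$ and $x'_k$ are equivalent and have the same hull, for every $k$.

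*Proof:* See Appendix E. ■

There is no bound on $L$, on the total number of sources, or on the strength of the background. The subspaces spanned by different clusters may overlap or coincide, and background sources may share mixing directions with synchronous ones. By Proposition 1, two sensors suffice for any number of locked pairs with box-shaped amplitude ranges. Three sensors suffice for any number of generic clusters of any size, when the boxes are bounded away from zero.

## IV. Estimation

PLMF minimizes a cost whose global minima are meant to be correct solutions. We now give such a cost for model (2). Its form is inspired by the contrast of [10].

Fix $L$, the cluster sizes $N_k$, and a bound $R$. A parameter $\vartheta$ specifies, for each $k$:

- a matrix $M_k$ whose $N_k$ singular values lie in $[1/R,R]$;
- a vector $z_k$ with entries of unit modulus;
- a probability law on $[0,R]^{N_k}$ for the amplitudes.

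It also specifies a Gaussian law whose mean and covariance have norm at most $R$. Candidates need not be admissible or have distinct lags. With weak convergence for the laws, the parameter set $\Theta$ is compact.

Let $\Psi_\vartheta$ be the characteristic function of $x_1+\dots+x_L+n_G$ under $\vartheta$. For a characteristic function $\Phi$, define

$$C(\vartheta;\Phi)=\int_{|\xi|\le1}\big|\Phi(\xi)\Psi_\vartheta(\bar\xi)-\Phi(\bar\xi)\Psi_\vartheta(\xi)\big|^2\,d\xi.\tag{6}$$

The reversible background does not appear among the unknowns.

*Theorem 5 (Consistency):* Let $y$ follow (2), with parameter in $\Theta$. Assume that its clusters are of type I, have sizes $N_k\ge3$, and have different sets of mixing directions. Let $\Phi_T$ be characteristic functions converging pointwise to $\Phi_y$, and let $\vartheta_T$ minimize $C(\cdot\,;\Phi_T)$ on $\Theta$. Then the clusters of every limit point of $(\vartheta_T)$ are equivalent to the true ones, up to order.

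*Proof:* See Appendix F. ■

The convergence hypothesis holds almost surely for the empirical characteristic functions of a stationary ergodic recording. It also holds for the laws obtained by adding phase jitter that tends to zero in probability.

## V. Discussion

Some restriction on the background is unavoidable, since otherwise all of $y$ could be called background. Several other hypotheses also exclude real obstructions. Each of the following signals is reversible, and so can be absorbed into $n$:

1) A group of locked sources whose lags are all equal modulo $\pi$.
2) The sum of a cluster and an independent copy of its conjugate. These two clusters have the same mixing directions.
3) A cluster whose amplitudes lie on the coordinate axes, which violates (I.1).
4) A pair with $z=(1,\mathrm i)$ and *signed* amplitudes, uniform on a regular octagon symmetric about both axes. This pair satisfies (I.1) and (I.2).

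The last example shows that nonnegativity, which PLMF does not need to impose, matters once a background is present. A richness condition like (I.1) is needed even without noise, and should be read into [4, Th. 2]. If the amplitude matrix there is the identity, any common oscillation can be absorbed into the complex mixing matrix. Our proofs do not use that theorem.

The results have limits. Boundedness is used throughout the argument, so exact Rayleigh amplitudes are not covered, although truncated ones are. Exact identifiability is proved only for perfect locking. We identify mixing matrices, lags, and hulls, but not the amplitude laws or the individual source samples. Finally, Theorem 5 gives neither a rate of convergence nor an efficient way to minimize (6). Since the proof relies on analytic continuation, convergence may be slow.

## VI. Conclusion

Independent, admissible clusters of bounded, perfectly locked sources, with different sets of mixing directions, remain identifiable in any reversible background and any Gaussian noise. The symmetry behind imaginary coherency, when applied to the whole distribution, determines the mixing vector and the lag of each source. This holds even when the synchronous sources far outnumber the sensors.

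## Appendix A: Proof of Proposition 1

1) Put $\delta_j=\beta_j-\alpha_j$ and $v_j=\beta-\delta_je_j$. The functional $\sum_{k\ne j}a_k$ is maximized on $B$ exactly on the segment $[v_j,\beta]$. So $\beta,v_1,\dots,v_N$ are extreme points of $B$. They span $\mathbb R^N$, and their only linear relation, up to scale, is

$$\sum_j\frac{\beta_j}{\delta_j}v_j=\Big(\sum_j\frac{\beta_j}{\delta_j}-1\Big)\beta.$$

All its coefficients are nonzero, because $\beta_j/\delta_j\ge1$ and $N\ge2$. Dividing these points between complementary proper subspaces would give a shorter relation. This proves (I.1). Every functional with positive coefficients is maximized at $\beta$, which proves (I.2).

2) Fix vertices $c\ne c'$. We have $Hc-e^{\mathrm i\theta}Hc'=Md$, where $d_j=z_j(c_j-e^{\mathrm i\theta}c'_j)$.

If $e^{\mathrm i\theta}=1$, then $d$ is flat only when $c,c'$ differ in one coordinate, since the $z_j^2$ are distinct. If $e^{\mathrm i\theta}=-1$, then $d$ is not flat, for the same reason. For other $\theta$, all entries of $d$ are nonzero, and flatness confines $(z_2^2/z_1^2,z_3^2/z_1^2)$ to a smooth curve parametrized by $\theta$. Thus, for almost every $z$, the vector $d$ is flat only in the case allowed by (II.1).

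Fix such a $z$. If $d$ is not flat, the map $M\mapsto(M\,\mathrm{Re}\,d,\ M\,\mathrm{Im}\,d)$ is onto $\mathbb R^{P\times2}$. The matrices for which $Md$ is flat therefore form an algebraic set of codimension $P-1\ge2$. The union of these sets over $e^{\mathrm i\theta}$ is semialgebraic of positive codimension. Hence (II.1) holds almost everywhere.

For (II.2), fix $z,m_j,m_k$ and a real $\xi\ne0$ orthogonal to both columns. The numbers $t_i=\xi\cdot m_i$, for $i\ne j,k$, vary freely with the other columns. In the polynomial $|\xi\cdot Hc|^2-|\xi\cdot Hc'|^2$, the coefficient of $t_i^2$ is $c_i^2-c_i'^2$. So the polynomial is nonzero when $c,c'$ differ outside $\{j,k\}$, and Fubini's theorem finishes the proof.

## Appendix B: Proof of Theorem 1

We use two classical results.

- *Lelong–Stoll theorem* [15, Ch. 3]. An effective divisor in $\mathbb C^d$ that is bounded above by the divisor of a nonzero entire function of order at most one is itself the divisor of an entire function of order at most one.
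- *Compactness* [16, Secs. 3.2 and 4.1]. Consider a sequence of plurisubharmonic (psh) functions on $\mathbb C^d$ that is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. It has a subsequence converging in $L^1_{\rm loc}$ to a psh function $\varphi$, and the upper limit of that subsequence is at most $\varphi$ at every point.

Let $F_i(\zeta)=\mathbb Ee^{\zeta\cdot X_i}$, and define $F'_j$ likewise. These functions are entire and even, and equal 1 at the origin. They satisfy

$$|F_i(\zeta)|\le e^{h_i(\mathrm{Re}\,\zeta)},\qquad\lim_{t\to\infty}t^{-1}\log F_i(tx)=h_i(x)\quad(x\in\mathbb R^d).\tag{7}$$

*Step 1: Distributing the zeros.* On each irreducible component $W$ of the common zero set, the multiplicities of the $F_i$ and those of the $F'_j$ have the same sum. Choose nonnegative integers $\nu_{ij}(W)$ having these multiplicities as row and column sums. Let $G_{ij}$ be entire of order at most one, with divisor $\sum_W\nu_{ij}(W)W$ and $G_{ij}(0)=1$. Put $Q_{ij}(\zeta)=G_{ij}(\zeta)G_{ij}(-\zeta)$.

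By Hadamard's theorem, an even entire function of one variable, of order at most one and equal to 1 at the origin, is determined by its zeros. Applying this on lines through the origin gives

$$\prod_jQ_{ij}=F_i^2,\qquad\prod_iQ_{ij}=F_j'^2.\tag{8}$$

It also gives $Q_{ij}(\zeta)=\prod_k(1-w_k^{-2})$, where the $w_k$ are the zeros of $w\mapsto G_{ij}(w\zeta)$. These are among the zeros of $F_i(w\zeta)$. By (7) and Jensen's formula, the number $\nu(r)$ of them in $|w|\le r$ is at most $C_0r|\zeta|$, for a constant $C_0$. Hence

$$\log|Q_{ij}(\zeta)|\le\int_0^\infty\frac{2\nu(r)}{r(1+r^2)}\,dr\le\pi C_0|\zeta|.\tag{9}$$

*Step 2: Averaging over scales.* For $S>1$, define

$$U^S_{ij}(\zeta)=\frac1{2\log S}\int_1^S\frac{\log|Q_{ij}(t\zeta)|}{t}\,\frac{dt}t.$$

These psh functions vanish at the origin and are at most $\pi C_0|\zeta|$. Along a sequence $S\to\infty$, they all converge in $L^1_{\rm loc}$ to even psh functions $\varphi_{ij}\le\pi C_0|\zeta|$.

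The functions $t^{-1}\log|Q_{ij}(t\,\cdot)|$ are bounded in $L^1$ on each ball, by (9) and the submean inequality at the origin. So, for fixed $s>0$, the difference $U^S_{ij}(s\,\cdot)-sU^S_{ij}$ is $O(1/\log S)$ in $L^1_{\rm loc}$. Psh functions that agree almost everywhere agree everywhere. Therefore $\varphi_{ij}(s\zeta)=s\varphi_{ij}(\zeta)$.

Put $V_i=\sum_j\varphi_{ij}$. By (8) and the first part of (7), $V_i(\zeta)\le h_i(\mathrm{Re}\,\zeta)$. By the second part of (7) and the upper-limit property, $V_i(x)\ge h_i(x)$ for real $x$. The same reasoning applies to column sums. Thus the restrictions $g_{ij}=\varphi_{ij}|_{\mathbb R^d}$ are finite and satisfy (5). It remains to prove that they are convex.

*Step 3: Vanishing on the imaginary space.* Fix a real $x$. The subharmonic function $V_i(wx)-h_i(x)\,\mathrm{Re}\,w$ is nonpositive on $\mathrm{Re}\,w>0$ and vanishes at $w=1$. It therefore vanishes on that half-plane.

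The subharmonic functions $\varphi_{ij}(wx)$ thus have a harmonic sum there, so each is harmonic. By homogeneity, each has the form $c_1\mathrm{Re}\,w+c_2\mathrm{Im}\,w$. Upper semicontinuity at $w=\pm\mathrm i$ and evenness give $\varphi_{ij}(\mathrm ix)\ge|c_2|\ge0$. Since $V_i(\mathrm ix)\le0$, we conclude that $\varphi_{ij}(\mathrm ix)=0$.

*Step 4: Convexity.* Write $\varphi=\varphi_{ij}$, fix real $x,y$, and put $\psi(w)=\varphi(\mathrm iy+wx)$. This subharmonic function vanishes on the imaginary axis and is bounded above by a multiple of $1+|w|$. Moreover,

$$\limsup_{t\to+\infty}\psi(t)/t=\limsup_{t\to+\infty}\varphi(x+\mathrm iy/t)\le\varphi(x).$$

For $\varepsilon>0$, the Phragmén–Lindelöf principle shows that $\psi(w)-(\varphi(x)+\varepsilon)\mathrm{Re}\,w$ is bounded above in both quadrants of the right half-plane. It is then nonpositive in that half-plane, by the same principle. Taking $w=1$ and $\varepsilon\to0$ gives $\varphi(x+\mathrm iy)\le\varphi(x)$.

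Consequently, $\varphi(\mathrm{Re}\,\zeta)=\sup_y\varphi(\zeta+\mathrm iy)$. This is an upper semicontinuous supremum of psh functions, so it is psh. A psh function that depends only on $\mathrm{Re}\,\zeta$ is convex. Hence $g_{ij}$ is convex, even, and positively homogeneous, that is, a seminorm.

## Appendix C: Proof of Theorem 2

Let $g$ be a summand of $h$. Since $g$ and $h-g$ are convex, $g$ is differentiable wherever $h$ is, and affine on every segment on which $h$ is. A subgradient of $g$ at an interior point of such a segment is also a subgradient at its endpoints. We obtain:

(∗) If $h$ is affine on a segment and differentiable at its endpoints, then $g$ is differentiable along the segment, with constant gradient.

We first treat cases 1 and 2. Identify the span of $\mathcal A$ with $\mathbb R^r$, and restrict $H$ accordingly. Since $0\le g\le h$, both functions factor through $\eta=H^T\xi$, which ranges over $\mathbb C^r$. Writing $\eta=b+\mathrm iv$ with $b,v$ real, we have

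$$h(\eta)=\max_{a\in B}\sqrt{(b\cdot a)^2+(v\cdot a)^2}.\tag{10}$$

This norm is known as the Taylor complexification of $h|_{\mathbb R^r}$ [17]. Its restriction to the complexification of a real subspace has the same form. Define

$$g_\pm(\eta)=\tfrac12\big(g(\eta)\pm g(\bar\eta)\big),\qquad\omega(b,v)=h(\eta)\,g_-(\eta).$$

These functions are locally Lipschitz and invariant under the rotations $\eta\mapsto e^{\mathrm i\theta}\eta$. Gradients are written as pairs $(\nabla_b,\nabla_v)$.

*Step 1: Gradients.* Let $h$ be differentiable at $\eta\ne0$, as it is almost everywhere, and let $a$ attain the maximum in (10). Rotate $\eta$ so that $b\cdot a=h(\eta)$ and $v\cdot a=0$. Then $\nabla h=(a,0)$, and (10) shows that $h$ is constant on the segment $[\bar\eta,\eta]$.

By (∗), $g$ has the same gradient $(p,t)$ at $\bar\eta$, $b$, and $\eta$. Rotation invariance at $b$ gives $t\cdot b=0$, and at $\eta$ it gives $p\cdot v=t\cdot b$. So, at $\eta$,

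$$\nabla g_+=(p,0),\qquad\nabla g_-=(0,t),\qquad p\cdot v=t\cdot b=0.\tag{11}$$

Euler's identity and the product rule then give

$$g_+=p\cdot b,\qquad g_-=t\cdot v,\qquad\nabla\omega=(g_-a,\ ht).\tag{12}$$

*Step 2: The plane.* Let $r=2$. Put $b^\perp=(-b_2,b_1)$ and $D=b^\perp\cdot v=\det(b,v)$. The function $D$ is rotation invariant and nonzero almost everywhere. Consider a point as in Step 1 with $D\ne0$.

Both $p$ and $a$ are orthogonal to $v\ne0$, so $p=(g_+/h)a$. Hence $g_+/h$ has zero gradient almost everywhere, and $g_+=\lambda h$ for a constant $\lambda$.

Since $t\cdot b=0$, we have $ht=\kappa b^\perp$ for a scalar $\kappa$, and (12) gives $\kappa=\omega/D$. The vector $-v^\perp$ is parallel to $a$, and its product with $b$ is $D$. So

$$\nabla D=(-v^\perp,b^\perp)=\big((D/h)a,\ b^\perp\big).$$

Comparing with (12) gives $\nabla\omega=(\omega/D)\nabla D$. Thus $\omega/D$ is constant on each of the connected sets $D>0$ and $D<0$. The two constants agree, because $\omega$ and $D$ both change sign under conjugation. We have shown that

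$$g=\lambda h+\kappa D/h\tag{13}$$

for constants $\lambda$ and $\kappa$.

At a real point $b\ne0$, the subdifferential of $h$ on $\mathbb C^r$ is the face of $B$ exposed by $b$. If $B$ has a corner, there is thus an open cone of real $b$ on which $h$ is linear, and at whose points $h$ is differentiable on $\mathbb C^2$. By (∗), $\nabla_vg(b)=\kappa b^\perp/h(b)$ is constant on that cone. This forces $\kappa=0$ and proves case 2.

*Step 3: Higher dimensions.* Let $r\ge3$. Apply (13) to every real plane. The constant $\lambda$ is the value of $g/h$ on the real vectors of the plane. Any two vectors lie in a common plane, so $\lambda$ is the same for all planes. Hence $g=\lambda h+\omega/h$, with $\omega(b,v)=-\omega(v,b)$ and $\omega(b,sv)=s\,\omega(b,v)$ for real $s$.

Almost every real $b$ exposes a single point of $B$, so $h$ and $g_-$ are differentiable there. For such $b$,

$$\omega(b,v)=\lim_{s\to0}\omega(b,sv)/s=h(b)\,\nabla_vg_-(b)\cdot v,$$

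which is linear in $v$. By continuity and antisymmetry, $\omega$ is an alternating bilinear form.

Suppose that $\omega\ne0$, and restrict everything to a three-dimensional real subspace on which $\omega\ne0$. On this subspace, $\omega$ has a kernel vector $k\ne0$. At the points of Step 1, (12) gives

$$0=\omega(k,v)=g_-(\eta)\,a\cdot k.$$

Since $g_-\ne0$ almost everywhere, the maximizer satisfies $a\cdot k=0$ for almost every $\eta$. The derivative of $h$ in the direction $k$ therefore vanishes almost everywhere. It follows that $h(k)=h(0)=0$, which is impossible for a norm. So $\omega=0$, which proves case 1.

*Step 4: Polytopes.* In case 3, we may assume $h\ne0$ and write $h(\xi)=\max_i|\xi\cdot v_i|$, with finitely many nonzero vectors $v_i$, no two of them complex multiples of each other. For almost every $\xi$ there is a single maximizing index $i$. Rotate $\xi$ so that $\xi\cdot v_i>0$.

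Near $\xi$, the function $h$ is differentiable, and it is linear on the real hyperplane $\mathrm{Im}(\xi'\cdot v_i)=0$. By (∗), the differential of $g$ is a fixed functional $\delta\mapsto\mathrm{Re}(\delta\cdot u)$ on this piece of the hyperplane. Rotation invariance gives $\mathrm{Im}(\xi'\cdot u)=0$ there, so $u\in\mathbb Rv_i$. By Euler's identity, $\nabla(g/h)=0$ at $\xi$.

The set $\{h>0\}$ is the complement of a proper complex subspace, so it is connected. Hence $g/h$ is constant on it.

## Appendix D: Proof of Theorem 3

After rescaling $M'$, assume that $K=K'$. Every extreme point of $K$ has the form $e^{\mathrm i\theta}Ha$ with $a\in\mathcal A$, and likewise for the primed cluster.

*Step 1: Two clusters of type I.* Both $N$ and $N'$ equal the complex dimension of the span of $K$. In the rest of this step, we use only that the first cluster is of type I, that $N'=N$, and that $M'$ has full column rank.

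If $a$ is extreme in $B$, then $Ha$ is extreme in $K$. Indeed, suppose that $a$ is a convex combination of points $e^{\mathrm i\theta_k}a_k$, with $a_k\in\mathcal A$. Taking real parts and using extremality gives $\cos\theta_k\,a_k=a$. Since $a$ lies on the boundary of $B$, we get $|\cos\theta_k|=1$, and so $e^{\mathrm i\theta_k}a_k=a$.

The matrices $H$ and $H'$ have the same range, so $H=H'G$ with $G$ invertible. For each extreme point $a$ of $B$, the vector $Ga$ is flat. Thus $a$ is an eigenvector of $\bar G^{-1}G$, with an eigenvalue of unit modulus. Distinct eigenspaces are linearly independent, so (I.1) forces a single eigenvalue $e^{2\mathrm i\gamma}$. Hence $G=e^{\mathrm i\gamma}G_0$ with $G_0$ real.

This is now the situation of [4, Th. 3], and we include a short argument. Write $M=M'E$, with $E$ real and invertible. Then $ED_z=e^{\mathrm i\gamma}D_{z'}G_0$, so $E_{kj}\ne0$ implies $z_j^2=e^{2\mathrm i\gamma}z_k'^2$. Since the $z_j^2$ are distinct, each row of $E$ has exactly one nonzero entry. The clusters are equivalent.

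*Step 2: Faces of a hull of type II.* Condition (II.2) implies that no column of $M$ lies in the span of two others. For $j\ne k$, take $\xi$ as in (II.2). The maximum of $|\xi\cdot Hc|$ is positive. It is attained at exactly four vertices, which differ only in coordinates $j,k$ and share the same value of $\xi\cdot Hc$.

The face of $K$ exposed by $\xi$ is therefore a parallelogram, with vertices

$$u,\quad u+p_j,\quad u+p_k,\quad u+p_j+p_k.\tag{14}$$

Here $p_j$ and $p_k$ are nonzero real multiples of $e^{\mathrm i\theta}z_jm_j$ and $e^{\mathrm i\theta}z_km_k$, with the same $\theta$. These four points are extreme in $K$. The vectors $u,p_j,p_k$ are linearly independent over $\mathbb C$, because $\xi\cdot u\ne0$.

*Step 3: Two clusters of type II.* Write the points (14) in terms of the primed cluster, with $u=e^{\mathrm i\theta'}H'c$. The point $u+p_j$ comes from a different vertex of the box, since it is not a multiple of $u$. As $p_j$ is flat, (II.1) gives

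$$p_j\in\mathbb R\,e^{\mathrm i\theta'}z'_{\sigma(j)}m'_{\sigma(j)}$$

for some index $\sigma(j)$. The same holds for $k$, with the same $\theta'$.

The index $\sigma(j)$ is determined by $\mathbb Rm'_{\sigma(j)}=\mathbb Rm_j$. So $\sigma$ is injective, and by symmetry it is a bijection. Finally, $z_j/z_k=\pm z'_{\sigma(j)}/z'_{\sigma(k)}$ for all $j\ne k$. The clusters are equivalent.

*Step 4: Different types.* Suppose that the first cluster is of type II and the second of type I. Put $J=M'D_{z'}^2M'^\dagger$, where $\dagger$ denotes the pseudoinverse. The antilinear map $w\mapsto J\bar w$ sends every extreme point of $K'$ to a nonzero multiple of itself.

The first three points in (14) are linearly independent, and the fourth is the second plus the third minus the first. So the four multipliers are equal, say to $\mu$. It follows that

$$Jm_j=\mu e^{2\mathrm i\theta}z_j^2m_j,\qquad Jm_k=\mu e^{2\mathrm i\theta}z_k^2m_k.$$

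Since the pair $j,k$ was arbitrary, the $N$ columns of $M$ are eigenvectors of $J$ with distinct eigenvalues. This contradicts $N>P$.

*Step 5: A cluster and its conjugate.* Suppose that $K=\lambda\bar K$ with $\lambda>0$.

For type II, Step 3 gives $\bar z_j=\pm e^{\mathrm i\gamma}z_j$ for all $j$. Then $z_j^2$ takes at most two values, although $N\ge4$.

For type I, let $a\in\mathcal A$ be extreme in $B$. Then $Ha=\lambda e^{\mathrm i\theta}\bar Ha'$ for some $\theta$ and some $a'\in\mathcal A$. Thus $z_j^2a_j=\lambda e^{\mathrm i\theta}a'_j$ for all $j$. By nonnegativity, $z_j^2=e^{\mathrm i\theta}$ whenever $a_j>0$, so $a$ has only one nonzero coordinate. Every extreme point of $B$ belongs to $\mathcal A$ or to $-\mathcal A$, and hence lies on a coordinate axis. This contradicts (I.1).

## Appendix E: Proof of Theorem 4

Clusters have symmetric laws, so Theorem 1 applies to the two products in (4). It gives an array of seminorms whose row sums are the $h_k$ and $\bar h'_l$, and whose column sums are the $\bar h_k$ and $h'_l$. Average each entry over the rotations $\xi\mapsto e^{\mathrm i\theta}\xi$. The entries become complex seminorms, and the sums do not change.

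By Theorem 2, every row sum and column sum is prime. A nonzero entry therefore forces its row sum and its column sum to be proportional.

Suppose that the entry in row $h_k$ and column $\bar h_m$ is nonzero. By Theorem 3, clusters $k$ and $m$ have the same mixing directions, so $k=m$. This contradicts the second statement of Theorem 3. All such entries therefore vanish, and so do those in rows $\bar h'_l$ and columns $h'_m$.

Consider the remaining block with rows $h_k$ and columns $h'_l$. No two of the $h_k$ are proportional, and no two of the $h'_l$ are, again by Theorem 3. Since all these functions are nonzero, each row and each column of the block contains exactly one nonzero entry. That entry equals both its row sum and its column sum.

Hence $L=L'$ and, after reordering, $h_k=h'_k$ for all $k$. The hulls coincide, and the clusters are equivalent by Theorem 3.

## Appendix F: Proof of Theorem 5

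The cost (6) is continuous in $\vartheta$, by dominated convergence. Characteristic functions are bounded by 1, so

$$\sup_{\vartheta\in\Theta}|C(\vartheta;\Phi_T)-C(\vartheta;\Phi_y)|\le8\int_{|\xi|\le1}|\Phi_T-\Phi_y|\,d\xi\longrightarrow0.$$

Since $n$ is reversible, $C(\cdot\,;\Phi_y)$ vanishes at the true parameter. It therefore vanishes at every limit point $\vartheta'$ of the minimizers. Dividing by $\Phi_n$ near the origin shows that (4) holds for the clusters $x'_l$ of $\vartheta'$.

Form the array of Appendix E. The entries in rows $h_k$ and columns $\bar h_m$ vanish as before, since that argument involves only the true clusters. So, for each $k$, a positive multiple of $h_k$ is a summand of some $h'_{l(k)}$.

The span of $K'_{l(k)}$ then contains that of $K_k$, which has complex dimension $N_k\ge3$. By case 1 of Theorem 2, $h'_{l(k)}$ is prime, and hence proportional to $h_k$. No two of the $h_k$ are proportional, so $k\mapsto l(k)$ is a permutation.

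We have $N_k\le N_{l(k)}$ for every $k$, and summing over $k$ forces equality. Step 1 of Appendix D now shows that $x'_{l(k)}$ is equivalent to $x_k$.
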